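# The Sample Complexity of Target-Point Interval MDP Abstractions over a Fixed Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Badings et al. (2022) certify reach-avoid controllers for linear systems with unknown noise. They steer each region of a partition to a target point and enclose every transition probability in a confidence interval. We determine, up to constant factors, how many noise samples this method needs in the worst case to come within $\varepsilon$ of the optimal probability when the partition and targets are chosen as well as possible. The horizon and the dimension $n\ge2$ are fixed, and one sample set serves all transitions.

For noise that is Lipschitz in total variation under shifts, the answer is $\varepsilon^{-(n+2)}\log(1/\varepsilon)$ for a polytopic input set and $\varepsilon^{-(n+5)/2}\log(1/\varepsilon)$ for an ellipsoidal one. We give the answer for every convex input set, and for arbitrary noise if the inputs may exceed their bounds by a small margin. The lower bound holds even if the partition is chosen after seeing the samples. Apart from the logarithm, it holds for all monotone binomial confidence intervals with coverage at least $7/8$. For regular noise and polytopes, a uniform grid is therefore optimal. For ellipsoids, we attain the better rate with convex regions that depend on the data and the time step.

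## 1 Introduction

Suppose that a drone must reach a landing area through gusty air. Its dynamics are known, but the gusts are known only through recordings. We want a controller and a *certificate*: a number that, with high confidence, is a lower bound on the probability of a safe arrival.

Badings et al. (2022) compute both from an interval Markov decision process (iMDP). Its states are the regions of a partition. An action steers the noiseless successor state to a *target point*, and it is enabled in a region if this is possible from all points of that region. Counting noise samples gives an interval for each transition probability, and the robust value of the iMDP is the certificate. If it is too low, more samples are drawn. The authors suggest adaptive partitions as a next step, and one could also use sharper intervals. We ask what these improvements can achieve.

> With the best partition, the best target points and the best probability intervals, how many noise samples are needed to certify a value within $\varepsilon$ of the optimal reach-avoid probability?

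**The role of the input set.** An optimal controller may have to push as hard as possible in one direction. A single target can then serve only those states whose required input lies in a thin *cap* of the input set. Caps are small at a corner and larger on a round boundary, so the shape of the input set limits the size of useful regions.

**The cost of intervals.** Small regions contain few samples. The adversary in the iMDP can shift some probability out of every good region and into every bad one. Unlike actual sampling errors, these shifts do not cancel. We show that no partition escapes both losses, even with hindsight.

**Contributions.** We prove three results for a fixed horizon and dimension $n\ge2$.

1. We give a lower bound on the number of samples that holds for all partitions and target sets simultaneously (Theorem 1).
2. We match it up to a constant factor, including the logarithm, with the intervals of Badings et al. (Theorem 2). Both results cover every convex input set, under either regular noise or a small input margin.
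3. Under regular noise, convex regions attain the bound for polytopes and ellipsoids (Theorem 3). For ellipsoids, reducing the size below that of a grid requires partitions that depend on the noise and the time step (Proposition 2).

### Related work

**Sampling-based abstractions.** Badings et al. (2023) extend the confidence guarantee from single transitions to the whole iMDP. Coppola et al. (2024) observe that the enabling condition can be restrictive, and allow several targets per action. Gracia et al. (2025) add constraints on clusters of regions, and Nazeri et al. (2026) give sufficient sample sizes for factored models. These last three approaches use richer models, to which our lower bound does not directly apply. We know of no earlier sample lower bound for the original model that holds for all partitions.

**Confidence intervals.** The intervals of Badings et al. are those of Clopper and Pearson (1934) at a more demanding confidence level; see Meggendorfer, Weininger, and Wienhöft (2024). Our bounds quantify how much better intervals can gain.

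**Optimality and size of abstractions.** Gracia and Lahijanian (2026a; 2026b) study when refinement converges to the optimal value, for known and unknown systems. Adaptive partitions are developed by Soudjani and Abate (2013). Delimpaltadakis and Gleizer (2025) bound the size of abstractions of deterministic systems from below by rate-distortion theory. We obtain matching rates for a stochastic control problem, including the statistical cost of the certificate.

**Convex geometry.** We use the regions of Macbeath (1952), whose relation to caps is classical (Bárány and Larman 1988; Arya, da Fonseca, and Mount 2023). Our packing argument is in the spirit of Danzer and Grünbaum (1962), and we use a version of Kneser's (1951) inequality for parallel sets. A similar contrast between round and cornered shapes is known in approximate range searching (Arya, Malamatos, and Mount 2009).

## 2 Foundations and Outline

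We write $x^{(i)}$ for a coordinate, $|x|$ for the Euclidean norm, and $\operatorname{vol}$ for volume. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants.

### 2.1 Linear systems

We consider
$$x_{k+1}=Ax_k+Bu_k+q_k+w_k,\qquad x_k\in\mathbb R^n,\quad n\ge2,$$
with known $A,B,q_k$ and i.i.d. noise $w_k$. The inputs lie in a compact convex set $\mathcal U$. As in Badings et al. (2022), the set $W=B\mathcal U$ has nonempty interior. By absorbing a constant input into $q_k$ and choosing units, we assume that $0\in\mathcal U$, that $0\in\operatorname{int}W$, and that $W$ lies in the unit ball. Put $W_\delta=(1+\delta)W$.

A run starts at a given point $x_0$ of a safe set $\mathcal X_S$. It *succeeds* if it enters a disjoint goal set $\mathcal X_G$ within $K$ steps and stays in $\mathcal X_S$ until then. Both sets are finite unions of convex polytopes, possibly partly open, described by $F$ hyperplanes in total. We assume that $A\mathcal X_S$ lies in a translate of $\rho W$.

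Let $p^\star$ be the supremum of the success probability over Borel controllers $\phi:\mathbb R^n\times\mathbb N\to\mathcal U$.

### 2.2 Abstractions and certificates

**Definition 1.** Let $\delta\ge0$. A *$\delta$-abstraction* specifies, for each time step, a finite set of targets and a finite Borel partition of $\mathbb R^n$ in which $\mathcal X_S$ and $\mathcal X_G$ are unions of regions. A target $d$ is *enabled* in $R\subseteq\mathcal X_S$ at time $k$ if
$$d-Ax-q_k\in W_\delta\quad\text{for all }x\in R.$$
Choosing $d$ leads to region $R'$ with probability $\mathbb P(d+w\in R')$. Safe regions without an enabled target count as failures. The *value* is the optimal success probability of this MDP. The *size* is the largest number of regions or targets at one time step.

A policy gives a controller with inputs in $(1+\delta)\mathcal U$, by taking the least-norm input that reaches the chosen target. This controller succeeds at least as often as the policy. Badings et al. use $\delta=0$, convex regions, and one partition for all time steps.

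**Definition 2.** An *interval rule of level $\beta$* assigns a closed interval to each count $m\in\{0,\dots,N\}$. Both endpoints are nondecreasing in $m$. For every $p$, the interval of $Y\sim\operatorname{Bin}(N,p)$ contains $p$ with probability at least $1-\beta$.

The *scenario rule* with parameter $\beta_0$ (Badings et al. 2022, Theorem 1) has endpoints given by
$$\mathbb P_{\underline p}(Y\ge m)=\frac{\beta_0}{2N}=\mathbb P_{\bar p}(Y\le m),\tag{1}$$
with $\underline p=0$ if $m=0$ and $\bar p=1$ if $m=N$. It is the Clopper–Pearson rule of level $\beta_0/N$, so it is valid for nonconvex regions too.

Given one set of samples $w_1,\dots,w_N$, the transition from $d$ to $R'$ receives the interval of the count $|\{i:d+w_i\in R'\}|$. The *certificate* is the robust value of this iMDP: the maximum over policies of the minimum success probability over transition distributions within the intervals.

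### 2.3 Caps of the input set

Let $h(\nu)=\max_{u\in W}\nu\cdot u$. For $t>0$, define
$$\kappa(t)=\min_{|\nu|=1}\frac{\operatorname{vol}\{u\in W:\nu\cdot u\ge(1-t)h(\nu)\}}{\operatorname{vol}W}.$$
This function is nondecreasing and unchanged by scaling $W$. Shrinking a cap towards a maximizer of $\nu\cdot u$ shows that multiplying its width by $s\ge1$ multiplies its volume by at most $s^n$. Hence
$$\kappa(st)\le s^n\kappa(t),\qquad ct^n\le\kappa(t)\le Ct^{(n+1)/2}\quad(t\le1).\tag{2}$$
For the last inequality, point $\nu$ at a point of $W$ farthest from the origin and compare with the cap of the enclosing ball.

For an ellipsoid, $\kappa(t)\asymp t^{(n+1)/2}$. For a polytope, a direction exposing a vertex gives $\kappa(t)\asymp t^n$.

**Problem statement.** We seek a certificate of at least $p^\star-\varepsilon$ in one of two settings.

- **(R) Regular noise.** Here $\delta=0$, and the total variation distance between $w$ and $w+v$ is at most $\gamma|v|$ for all $v$, with $\gamma$ known. Nondegenerate Gaussian noise and uniform noise on a convex body qualify. Set $t=\varepsilon$.
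- **(A) Arbitrary noise.** The noise is unrestricted, and the abstraction has a margin $\delta\in(0,1]$. The benchmark $p^\star$ still refers to $\mathcal U$. Set $t=\delta$.

In both settings, define
$$M=\frac{\min\{1,t/\varepsilon\}}{\kappa(t)}.\tag{3}$$
By (2), $M\ge ct^{-1/2}$ for $\varepsilon\le1$. Sect. 3 gives the lower bound in terms of $M$, and Sect. 4 gives the matching construction. Proofs are in the appendices.

## 3 A Lower Bound for All Partitions

Our hard problem has two steps, and the optimal controller applies one constant input. The noise of the first step spreads the state over a box. To remain nearly optimal, an abstraction must cover most of this noise with translates of a small cap, which takes about $M$ of them.

A typical useful region then holds about $N/M$ samples. Its interval has width about $\sqrt{\log(1/\beta)/(MN)}$. Summing over the regions gives a loss of about $\sqrt{M\log(1/\beta)/N}$.

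To make this argument uniform over partitions, we count the pairs of samples that fit into a common translate of the cap. This count does not depend on the abstraction.

**Theorem 1 (Lower bound).** *There are $c,\varepsilon_0,N_0>0$, depending only on $W$, with the following property. In either setting, let $\varepsilon,t\in(0,\varepsilon_0]$. Then there is a problem with $A=I$, $q_k=0$ and $K=2$, in which $\mathcal X_S$ and $\mathcal X_G$ are boxes in a cube of side $12$ and the noise has a density, such that:*

*(a) Every $\delta$-abstraction of value at least $p^\star-\varepsilon$ has at least $cM$ regions and $cM$ targets at time $1$.*

*(b) For every interval rule of level $\beta\le1/8$, if*
$$N_0\le N\le c\,\frac{M}{\varepsilon^2}\log\frac1\beta,$$
*then, with probability at least $0.9$ over the samples, every $\delta$-abstraction has a certificate below $p^\star-\varepsilon$.*

*In setting (R), the noise is uniform on a unit cube. If moreover $W$ is a polytope or an ellipsoid, one problem works for all $\varepsilon$.*

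The abstraction in (b) may depend on the true distribution and on the samples. The statement also holds if regions without samples receive probability zero, as they do in Badings et al. (2022).

**Remark 1 (One of the two assumptions is needed).** Fix $\varepsilon=\varepsilon_0$ and let $\delta\to0$ in setting (A), so that $M\to\infty$. Removing the margin can only lower a certificate. Hence, for exact inputs and unrestricted noise, every sample size $N\ge N_0$ leaves a gap of $\varepsilon_0$ on some two-step problem, with probability at least $0.9$.

## 4 Abstractions That Attain the Bound

### 4.1 Selecting target points

The construction rests on a fact about arbitrary functions. In our application, $Q(d)$ is the success probability after steering to $d$.

**Proposition 1 (Few targets suffice).** *Let $Z$ lie in a translate of $\rho W$, let $Q:\mathbb R^n\to[0,1]$ be any function, and let $\delta,\varepsilon\in(0,1]$. There is a set $D$ of at most $C\min\{1,\delta/\varepsilon\}/\kappa(\delta)$ points such that*
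$$\max_{d\in D\cap(z+W_\delta)}Q(d)\ \ge\ \sup_{d\in z+W}Q(d)-\varepsilon\qquad\text{for all }z\in Z.$$
*The constant depends only on $W$ and $\rho$.*

The proof repeatedly adds a nearly best target among those reachable from points not yet served. These targets may lie very close together, and so may the points that they serve. However, the *midpoints* between each target and its point have disjoint neighborhoods of volume at least $c\kappa(\delta)$.

### 4.2 Learning and certifying the abstraction

One batch of samples selects the targets, and a second batch gives the intervals. Regions without samples keep the interval $[0,\bar p]$ from (1).

**Theorem 2 (Upper bound).** *In either setting, let $\varepsilon,\alpha\in(0,1/2]$. There is a procedure that accesses the noise only through at most*
$$C\,\frac{M}{\varepsilon^2}\log\frac1{t\varepsilon\alpha}$$
*samples. It returns a $\delta$-abstraction of size at most $CM$, with intervals from the scenario rule. With probability at least $1-\alpha$,*
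$$p^\star-\varepsilon\ \le\ \text{certificate}\ \le\ \text{success probability of the resulting controller}.$$
*The constant depends only on $W,\rho,K,F$ and, in setting (R), on $\gamma$.*

**The bounds match.** For the scenario rule, $\log(1/\beta)\ge\log N$. Put $H=cM/\varepsilon^2$. Theorem 1 then applies to every $N$ between $N_0$ and $H\log H$, and $\log H\asymp\log(1/(t\varepsilon))$ for small $t,\varepsilon$. Thus, for fixed $\alpha$ and fixed, sufficiently large bounds on $\rho,K,F,\gamma$, the worst-case sample complexity is
$$\Theta\!\left(\frac{M}{\varepsilon^2}\log\frac1{t\varepsilon}\right).\tag{4}$$

### 4.3 Convex regions

The regions in Theorem 2 need not be convex. For the two standard kinds of input set, convexity costs only a constant factor.

**Theorem 3 (Convex regions).** *Consider setting (R).*

*(a) If $W$ is a polytope, Theorem 2 holds with a uniform grid, cut along the $F$ hyperplanes, and with targets at the reachable grid-cell centers. The constant may also depend on $A$ and the diameter of $\mathcal X_S$.*

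*(b) If $W$ is an ellipsoid, Theorem 2 holds with all regions in $\mathcal X_S\cup\mathcal X_G$ being convex polytopes.*

Part (b) uses $O(\varepsilon^{-(n+1)/2})$ regions per step, instead of the $\varepsilon^{-n}$ of a grid. Its partitions depend on the data and on time. Neither dependence can be dropped.

**Proposition 2 (Fixed partitions).** *For every $W$, there are problems in setting (R) on which a value of at least $p^\star-\varepsilon$ requires $c\varepsilon^{-n}$ regions, under either of these restrictions:*

*(a) $K=2$, and one partition must serve $n$ given noise distributions.*

*(b) $K=n+1$, the noise is known, and one partition must serve all time steps.*

*The targets may depend on the noise and on time in both cases.*

## 5 Examples

Table 1 evaluates (3) and (4).

| Setting | Input set | Size | Samples |
|---|---|---|---|
| (R) | polytope | $\varepsilon^{-n}$ | $\varepsilon^{-(n+2)}\log(1/\varepsilon)$ |
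| (R) | ellipsoid | $\varepsilon^{-(n+1)/2}$ | $\varepsilon^{-(n+5)/2}\log(1/\varepsilon)$ |
| (A), small fixed $\varepsilon$ | polytope | $\delta^{-(n-1)}$ | $\delta^{-(n-1)}\log(1/\delta)$ |
| (A), small fixed $\varepsilon$ | ellipsoid | $\delta^{-(n-1)/2}$ | $\delta^{-(n-1)/2}\log(1/\delta)$ |

*Table 1: Optimal worst-case orders with the scenario rule. By (2), every other convex input set lies between the two rows of its setting.*

**Adaptive partitions do not improve the rate for box inputs.** The aerial vehicle of Badings et al. (2022) has $n=6$ and box constraints. For problems with that input geometry and regular noise, the best worst-case gap has order $(\log N/N)^{1/8}$. Halving it asymptotically takes $256$ times as many samples. For an ellipsoid the order is $(\log N/N)^{2/11}$, and the factor is about $45$. These are worst-case rates and do not predict the gap on that particular benchmark.

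**Better intervals save at most a logarithm.** Theorem 1 holds for every rule of level $\beta\le1/8$. A union bound over the transitions requires $\beta=O(1/M)$, by part (a). In that case only a constant factor can be saved.

**The cost comes from the certificate.** On the hard problem, direct simulation of the optimal constant input certifies $p^\star-\varepsilon$ with $O(\varepsilon^{-2})$ samples, by Hoeffding's inequality. Passing through one interval per transition multiplies this cost by at least a constant times $M$.

## 6 Concluding Remarks and Future Work

We have determined the worst-case sample complexity of target-point iMDP certificates for a fixed horizon and dimension, under regular noise or an input margin.

**Horizon and computation.** We do not determine the dependence on $K$ or the constants' dependence on $n$. The target selection in Theorem 2 solves a nonconvex empirical optimization problem, and we make no claim about its running time.

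**Other input sets.** It is open whether convex regions attain (4) for every convex input set.

**Richer models.** Our lower bound uses the fact that the adversary is constrained one region at a time. Constraints on unions of regions can block the shifts used in the proof. Their optimal sample complexity is not settled here.

## A Proof of Theorem 1

We use three classical facts.

- If $Np$ is an integer, it is a median of $\operatorname{Bin}(N,p)$ (Kaas and Buhrman 1980).
- An empirical distribution function from $N$ samples is uniformly within $s$ of the true one with probability at least $1-2e^{-2Ns^2}$ (Massart 1990).
- A convex body $G\subset\mathbb R^n$ with centroid $g$ satisfies Minkowski's inclusion
$$-(G-g)\subseteq n(G-g).\tag{5}$$
In particular, $\operatorname{vol}(G-G)\le(n+1)^n\operatorname{vol}G$.

Write $\Lambda=\log(1/\beta)$.

**Lemma 1 (Valid intervals are wide).** *Let $\beta\le1/8$. The interval of any count $m$ contains $m/N$. If $1\le m\le5N/6$, it also contains $(m\pm s)/N$, where $s=\frac1{10}\min\{m,\sqrt{m\Lambda}\}$.*

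*Proof.* Let $p_0=m/N$, and suppose that $p$ lies outside the interval of $m$. By monotonicity, $p$ is then uncovered on one of the events $\{Y\ge m\}$ and $\{Y\le m\}$. Call this event $E$. We have $\mathbb P_p(E)\le\beta$ and $\mathbb P_{p_0}(E)\ge1/2$, which rules out $p=p_0$.

For $p=(m\pm s)/N$, we have $Np\ge9m/10$ and $1-p\ge1/12$. Cauchy–Schwarz applied to the likelihood ratio gives
$$\frac14\le\mathbb P_{p_0}(E)^2\le\beta\left(1+\frac{(p-p_0)^2}{p(1-p)}\right)^N\le\beta\exp\frac{40s^2}{3m}\le\beta^{13/15}<\frac14,$$
a contradiction. ∎

### The hard problem

Rotate coordinates so that $e_1$ attains the minimum in $\kappa(t)$. Put $h=h(e_1)$, which is at least a constant depending on $W$, and $\tau=h\delta$. Choose the following parameters.

| Setting | $L$ | $a$ | $b$ | $\varepsilon'$ |
|---|---|---|---|---|
| (R) | $4\lfloor1/(8\varepsilon)\rfloor$ | $1/L$ | $1/L$ | $1/L$ |
| (A) | $4\lfloor1/(16\max\{\varepsilon,\delta\})\rfloor$ | $4\tau$ | $\tau$ | $\varepsilon$ |

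For small $\varepsilon_0$, both choices satisfy
$$L\ge160,\quad aL\le1,\quad a\le Ct,\quad \varepsilon'\le\min\{1/L,C\varepsilon\},\quad Lb\ge c\min\{1,t/\varepsilon\}.$$

The first noise coordinate is $w^{(1)}=a(\ell-1)+b\xi$. The *level* $\ell$ is uniform on $\{1,\dots,L\}$. The variable $\xi$ and the other coordinates are uniform on $[0,1)$, and all are independent. The noise density is at most $1/(Lb)$.

Let $x_0=0$ and
$$\theta=2h+2\tau+2b+a(L-2).$$
The goal is the part of $[-6,6]^n$ with $x^{(1)}\ge\theta$, and the safe set is the rest of this cube. With inputs in $W_\delta$, the state stays in the cube for two steps. It cannot reach the goal at time $1$, because $a\le h+\tau+b$.

Put $p_L=\mathbb E\ell/L=(L+1)/(2L)$, and consider a constant input with $(Bu)^{(1)}=h$. In (R), $\theta=2h+1$ and this input succeeds with probability $1/2$. In (A), it succeeds when the two levels sum to at least $L+1$, which has probability $p_L$. In both cases,
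$$p^\star-\varepsilon\ge p_L-\varepsilon'.\tag{6}$$

### Levels of targets

For a target $d$ at time $1$, define
$$\lambda(d)=\big|\{j\in\{1,\dots,L\}:d^{(1)}+a(j-1)+b>\theta\}\big|.$$
Success from $d$ requires the next level to be among the top $\lambda(d)$ levels.

Fix an abstraction and a deterministic policy, with initial target $d_0\in W_\delta$. (Without an initial target, the value and certificate are zero.) Let $\lambda_R$ be the level of the target chosen in a safe region $R$, or zero if there is none.

Suppose that the first noise vector $w$ has level $\ell$ and lands in a region with target $d$ and level $\lambda\ge1$. Then $u=d-d_0-w$ lies in $W_\delta$. The index $j=L+1-\lambda$ is counted in $\lambda(d)$, so
$$\theta<(h+\tau)+\big(a(\ell-1)+b\big)+u^{(1)}+a(L-\lambda)+b.$$
Equivalently, $u^{(1)}>h+\tau-a(\ell-\lambda+1)$. Since $u^{(1)}\le h+\tau$, we conclude that
$$\lambda\le\ell\ \text{ always},\qquad u\in\Gamma\ \text{ if }\lambda\ge1\text{ and }\ell-\lambda\le40,\tag{7}$$
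where $\Gamma=\{u\in W_\delta:u^{(1)}\ge h+\tau-41a\}$.

The cap $\Gamma$ has width at most $Ct$ in direction $e_1$. The scaling argument behind (2) therefore gives
$$\frac{\operatorname{vol}\Gamma}{Lb}\le\frac{C\kappa(t)}{Lb}\le\frac CM.\tag{8}$$
This is the only use of the choice of $e_1$. For a polytope or an ellipsoid, one direction satisfies (8) for all $t$. In (R), the problem is then independent of $\varepsilon$.

### Part (a)

The policy succeeds with probability at most $\mathbb E\lambda/L=p_L-\mathbb E(\ell-\lambda)/L$. If this is at least $p_L-\varepsilon'$, then $\mathbb E(\ell-\lambda)\le1$. By Markov's inequality and $L\ge160$, with probability at least $1/2$ both $\ell-\lambda\le40$ and $\ell>40$ hold.

On this event, (7) gives $w\in d-d_0-\Gamma$ for the chosen target $d$. By (8), each target accounts for probability at most $C/M$. The policy thus uses at least $cM$ targets, and it uses only one per region. Together with (6), this proves (a).

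### Part (b)

Put $\Delta=\varepsilon'+4/\sqrt N$. Choose $\varepsilon_0$ and $N_0$ so that $\Delta<1/960$.

**An event that does not involve the abstraction.** We define when two samples are *close*, and let $\pi$ be the probability that two independent samples are close.

- If $\Delta\le2/L$, they are close when their difference lies in $\Gamma-\Gamma$. By (5) and (8), $\pi\le C/M$.
- If $\Delta>2/L$, they are close when their levels differ by at most $20\Delta L$. Then $\pi\le(40\Delta L+1)/L\le41\Delta$.

Let $T$ count the ordered close pairs of samples, including the $N$ diagonal pairs. Let $\zeta$ be the uniform error of the empirical distribution function of the levels. By Markov's and Massart's inequalities, with probability at least $0.9$,
$$T\le N(1+20N\pi),\qquad\zeta\le2/\sqrt N.\tag{9}$$
Assume (9). Suppose that some abstraction and policy certify at least $p_L-\varepsilon'$. By (6), it suffices to derive a contradiction.

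**Most samples lose few levels.** By Lemma 1, the adversary may always choose the empirical distribution. The robust value of a region $R$ at time $1$ is therefore at most $\lambda_R/L+\zeta$. Consequently, every admissible first-step distribution $(p_R)$ supported on visited regions satisfies
$$p_L-\varepsilon'\le\sum_Rp_R\frac{\lambda_R}L+\zeta.\tag{10}$$
Let $\ell_i$ be the level of sample $i$, and let $\lambda_i\le\ell_i$ be the level of the region containing $d_0+w_i$. The empirical distribution $\hat p$ satisfies
$$\sum_R\hat p_R\frac{\lambda_R}L\le p_L+\zeta-\frac1N\sum_i\frac{\ell_i-\lambda_i}L.\tag{11}$$
By (10), the last average is at most $\varepsilon'+2\zeta\le\Delta$. Hence all but at most $N/20$ samples satisfy $\ell_i-\lambda_i\le20\Delta L$.

Among these samples, call those with $\ell_i/L\in(1/4,1/2]$ *low* and those with $\ell_i/L>3/4$ *high*. Each group has at least $(1/4-2\zeta-1/20)N\ge N/6$ members.

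Call a region low or high if it contains such a sample. Since $20\Delta<1/8$, low regions have $1/8<\lambda_R/L\le1/2$, and high regions have $\lambda_R/L>5/8$. No region is both. Each of these regions therefore contains at most $5N/6$ samples.

**Much probability can be moved.** Fix one of the two groups, and let $n_R$ count its members in $R$. Any two members in the same region are close. If $\Delta\le2/L$, this follows from (7). Otherwise, both levels lie in $[\lambda_R,\lambda_R+20\Delta L]$. Thus $\sum_Rn_R^2\le T$.

Regions with $n_R>12T/N$ hold at most $N/12$ members, so the remaining regions hold at least $N/12$. It follows that
$$\frac1{10N}\sum_R\min\{n_R,\sqrt{n_R\Lambda}\}\ \ge\ \mu:=\frac1{120}\min\left\{1,\sqrt{\frac{\Lambda N}{12T}}\right\}.$$
The full count of $R$ is at least $n_R$. By Lemma 1, the adversary can therefore start from $\hat p$, remove mass $\mu$ from the high regions, and add it to the low regions. Unvisited regions keep probability zero.

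This move lowers $\sum_Rp_R\lambda_R/L$ by at least $\mu/8$. By (10) and (11), $\mu/8\le\Delta$. Since $\Delta<1/960$, the minimum defining $\mu$ is its second term. Using (9), we obtain
$$\Lambda\le12\cdot960^2\,\Delta^2(1+20N\pi).\tag{12}$$

**Conclusion.** Recall that $\Lambda>2$. If $\Delta>2/L$, then $\varepsilon'<\Delta/2$ and hence $\Delta\le8/\sqrt N$. The right side of (12) is at most $C/\sqrt N$, a contradiction for large $N_0$.

If $\Delta\le2/L$, the right side is at most
$$C\left(\Delta^2+\frac1M+\frac{\varepsilon^2N}M\right).$$
For suitable $\varepsilon_0$ and $N_0$, the first two terms contribute less than $1$. For a small enough constant $c$ in the theorem, the last contributes at most $\Lambda/2$. This again contradicts (12). ∎

## B Proof of Proposition 1

For $u\in W$, define the centered Macbeath region
$$E(u)=\{m:u+m\in W_\delta\text{ and }u-m\in W_\delta\}.$$
The first lemma is standard, and we include a short proof.

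**Lemma 2.** $\operatorname{vol}E(u)\ge n^{-n}\kappa(\delta)\operatorname{vol}W$.

*Proof.* The body $G=W_\delta-u$ contains $0$ in its interior. Let $\nu$ be the centroid of its polar $G^\circ$. By (5), each $\xi\in G^\circ$ satisfies $-\xi=n\xi'-(n+1)\nu$ for some $\xi'\in G^\circ$.

If $y\in G$ and $\nu\cdot y\ge0$, then $-\xi\cdot y\le n$ for all $\xi\in G^\circ$, so $-y/n\in G$. Also $y/n\in G$. Hence $nE(u)$ contains $\{y\in G:\nu\cdot y\ge0\}$.

If $\nu=0$, this set is all of $G$. Otherwise it contains a translate of $\{v\in W_\delta:\nu\cdot v\ge h(\nu)\}$. In both cases, (2) shows that its volume is at least
$$(1+\delta)^n\kappa\big(\delta/(1+\delta)\big)\operatorname{vol}W\ge\kappa(\delta)\operatorname{vol}W.\qquad∎$$

**Lemma 3 (Midpoint packing).** *Let $z_i\in Z$ and $d_i\in z_i+W$ satisfy $d_i-z_j\notin W_\delta$ whenever $i<j$. Then there are at most $(2n(\rho+1))^n/\kappa(\delta)$ pairs.*

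*Proof.* Put $u_i=d_i-z_i$ and consider the sets $z_i+\frac12(u_i+E(u_i))$. If two of them meet, with $i<j$, there are $m_i\in E(u_i)$ and $m_j\in E(u_j)$ such that
$$d_i-z_j=\tfrac12(u_i-m_i)+\tfrac12(u_j+m_j)\in W_\delta.$$
This is excluded, so the sets are disjoint. They all lie in one translate of $(\rho+1)W$, and Lemma 2 gives the bound. ∎

**Lemma 4 (Thinning).** *Every finite $D\subset Z+W$ has a subset $D'$ of at most $C\delta/\kappa(\delta)$ points with the following property. If $z\in Z$ and $D$ meets $z+W$, then $D'$ meets $z+W_\delta$.*

*Proof.* Assume $D\ne\varnothing$. Let $g(u)=\min\{s\ge0:u\in sW\}$, which is positively homogeneous and subadditive. Put $f(y)=\min_{d\in D}g(d-y)$. Call $z$ *served* if a selected point lies in $z+W_\delta$.

First consider the points $z\in Z$ with $f(z)\le1/2$. While one is unserved, select a minimizer of $g(d-z)$. Lemma 3, applied to $W/2$ with margin $1$, bounds the number of selections by a constant. By (2), this is at most $C\delta/\kappa(\delta)$.

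Next, while some $z_i\in Z$ with $r_i=f(z_i)\in(1/2,1]$ is unserved, select a minimizer $d_i$. Put
$$u_i=(d_i-z_i)/r_i,\qquad G_i=d_i-\tfrac14\big(u_i+E(u_i)\big).$$
For $y=d_i-\frac14(u_i+m)\in G_i$, we have $y-z_i=(r_i-\frac12)u_i+\frac14(u_i-m)$. Therefore
$$g(d_i-y)\le\frac{1+\delta}4,\qquad g(y-z_i)\le r_i-\frac{1-\delta}4.$$
If $y\in G_i\cap G_j$ with $i<j$, then $g(d_i-z_j)\le1+\delta/2$, so $z_j$ was already served. Thus the $G_i$ are disjoint. Since $r_i\le f(y)+g(y-z_i)$, they also lie in the layer
$$\{y:(1-\delta)/4\le f(y)\le(1+\delta)/4\}.$$

To bound the volume of this layer, assign each $y$ to its first minimizer $d$ in a fixed ordering of $D$. For $s\in(0,1]$, $y'=d+s(y-d)$ and any $d'\in D$, subadditivity gives
$$g(d'-y')-g(d-y')\ge g(d'-y)-g(d-y).$$
Hence $y'$ is also assigned to $d$, and $f(y')=sf(y)$. Shrinking each cell in this way shows that $\operatorname{vol}\{f\le sr\}\ge s^n\operatorname{vol}\{f\le r\}$.

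Level sets of $f$ have volume zero, so the layer has volume at most
$$\left(1-\Big(\frac{1-\delta}{1+\delta}\Big)^n\right)\operatorname{vol}(D-W/2)\le C\delta.$$
Each $G_i$ has volume at least $c\kappa(\delta)$ by Lemma 2, which proves the claim. ∎

**Proof of Proposition 1.** Among pairs $(z,d)$ with $z\in Z$ unserved and $d\in z+W$, choose one for which $Q(d)$ is within $\varepsilon$ of the supremum. Select $d$ and repeat. By Lemma 3, this stops after at most $C/\kappa(\delta)$ steps. The first target that serves a point $z$ was chosen while $z$ was unserved, so it satisfies the required inequality. This proves the bound $C/\kappa(\delta)$.

For the other bound, apply this construction with $(\delta/3,\varepsilon/2)$ to get a finite set $D_0$. For each multiple $s\in[0,1]$ of $\varepsilon/2$, apply Lemma 4 to $\{d\in D_0:Q(d)\ge s\}$, with body $W_{\delta/3}$ and margin $\delta/3$. The union of the resulting sets has at most $C\delta/(\varepsilon\kappa(\delta))$ points, by (2). It loses at most another $\varepsilon/2$ in $Q$, and $(1+\delta/3)^2\le1+\delta$. ∎

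## C Proofs of Theorems 2 and 3

For a controller, let $V_k(x)$ be its success probability from $x$ at time $k$, and put $Q_k(d)=\mathbb EV_{k+1}(d+w)$. Backward induction gives the following observation.

**Transfer.** If another controller always chooses a target $d$ with $Q_k(d)\ge V_k(x)-\eta$ at $x\in\mathcal X_S$, its success probability is at least $V_0(x_0)-K\eta$. No target is needed where $V_k(x)=0$.

### Theorem 2 in setting (A)

**Step 1: A small class contains a good controller.** Choose a polytope $\Pi$ with $W_{\delta/2}\subseteq\Pi\subseteq W_\delta$ and $O(\delta^{-(n-1)})$ facets. The supporting half-spaces of $W_{\delta/2}$ in a $c\delta$-net of directions suffice.

Let $\vartheta=(d_{k,j})$ consist of one ordered list of $M_0$ targets per time step. Its controller chooses the first $d_{k,j}$ with $d_{k,j}-Ax-q_k\in\Pi$. If there is none, the run counts as a failure. Write $J(\vartheta)$ for its success probability.

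Take a controller with inputs in $\mathcal U$ and success probability at least $p^\star-\varepsilon/8$. Apply Proposition 1 to each of its functions $Q_k$, with $Z=A\mathcal X_S+q_k$, margin $\delta/2$ and loss $\varepsilon/(8K)$. Sort each resulting set by decreasing $Q_k$, and pad it by repetition. By the transfer observation, some $\vartheta$ has $J(\vartheta)\ge p^\star-\varepsilon/4$. Here $M_0\le CM$ is known in advance.

**Step 2: Learning the lists.** Draw $m$ independent noise sequences of length $K$. Let $\hat\vartheta$ maximize the number of successful runs.

On a fixed sequence, every state after time $0$ has the form $d_{k,j}+w_k$. The outcome is therefore determined by the signs of at most $S=CM_0^2\delta^{-(n-1)}$ affine functions of $\vartheta\in\mathbb R^{nKM_0}$. These functions test the $F$ hyperplanes and the facets of $\Pi$.

A family of $s$ affine functions on $\mathbb R^r$ has at most $\sum_{i\le r}2^i\binom si\le(2s+1)^r$ sign vectors. The Vapnik–Chervonenkis inequality (Devroye, Györfi, and Lugosi 1996, Theorem 12.5) thus gives, for the empirical success frequency $\hat J$,
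$$\mathbb P\Big(\sup_\vartheta|\hat J(\vartheta)-J(\vartheta)|>\eta\Big)\le8(2mS+1)^{nKM_0}e^{-m\eta^2/32}.$$
Take $\eta=\varepsilon/8$ and $m=\lceil CM\varepsilon^{-2}\log(1/(\delta\varepsilon\alpha))\rceil$. Since $M\le C\delta^{-n}$, the right side is at most $\alpha/4$. Outside this event, $J(\hat\vartheta)\ge p^\star-\varepsilon/2$.

**Step 3: Certification.** At each time, partition $\mathcal X_S$ according to the target chosen by $\hat\vartheta$. Add the goal and the remainder of $\mathbb R^n$ as regions. This is a $\delta$-abstraction of size $r\le M_0+3$, and $\hat\vartheta$ is one of its policies.

Draw $N$ fresh samples and use the scenario rule with $\beta_0=\alpha/(2Kr^2)$. With probability at least $1-\alpha/2$, all intervals contain the true probabilities. The certificate is then a valid lower bound.

Put $\Lambda'=\log(2N/\beta_0)$. By (1) and Chernoff's bound, every $p$ in the interval around a frequency $\hat p$ satisfies
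$$\big(\sqrt p-\sqrt{\hat p}\big)^2\le\operatorname{kl}(\hat p,p)\le\Lambda'/N,$$
where $\operatorname{kl}$ is the Bernoulli relative entropy. Two admissible successor distributions $p,p'$ for the same target therefore satisfy
$$\tfrac12\sum_R|p_R-p'_R|\le\Big(\sum_R\big(\sqrt{p_R}-\sqrt{p'_R}\big)^2\Big)^{1/2}\le2\sqrt{r\Lambda'/N}.$$
So the certificate is at least $J(\hat\vartheta)-2K\sqrt{r\Lambda'/N}$. Taking $N=\lceil Cr\varepsilon^{-2}\log(r/(\varepsilon\alpha))\rceil$ makes this loss at most $\varepsilon/4$. ∎

### Theorem 2 in setting (R)

Put $\delta'=\varepsilon/(2K(1+\gamma))$. Dividing a controller's inputs by $1+\delta'$ moves each noiseless successor by at most $\delta'$. This changes each transition distribution by at most $\gamma\delta'$ in total variation. The optimum for $W'=W/(1+\delta')$ is thus at least $p^\star-\varepsilon/2$.

Apply setting (A) to $W'$, with margin $\delta'$ and accuracy $\varepsilon/2$. The result is a $0$-abstraction for $W$, and $1/\kappa(\delta')\le C/\kappa(\varepsilon)$ by (2). ∎

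### Theorem 3(a)

Take a grid of mesh $s$. Let $x$ lie in a safe region $R$, put $z=Ax+q_k$, and let $d\in z+W$. For a suitable $C$ and small $s$, the cell center nearest to $z+(1-Cs)(d-z)$ is enabled in all of $R$, because $W$ contains a ball around $0$. This center is within $O(s)$ of $d$.

Regularity makes every $Q_k$ $\gamma$-Lipschitz. For a nearly optimal controller, choose in each region the enabled center with the largest $Q_k$. By the transfer observation, $s=c\varepsilon$ gives a value of at least $p^\star-\varepsilon/2$. The size is $O(\varepsilon^{-n})=O(M)$, and Step 3 completes the proof. ∎

### Theorem 3(b)

**Lemma 5 (Convex pieces).** *Let $d_1,d_2,\dots$ be a finite ordered list. The rank of $z$ is the least $i$ with $|d_i-z|\le1$, or $\infty$ if there is none. Let $\delta\in(0,1]$. A ball of radius $\rho$ can be covered by at most $C\delta^{-(n+1)/2}$ disjoint convex polytopes with the following property. Each polytope $R$ that contains a point of finite rank has an index $i$ such that*
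$$i\le\operatorname{rank}(z)\quad\text{and}\quad|d_i-z|\le1+\delta\qquad\text{for all }z\in R.$$
*The constant depends only on $n$ and $\rho$.*

*Proof.* Cover the ball by $O(\delta^{-n/2})$ half-open grid cubes of diameter $\sqrt\delta$. We cut pieces off each cube in turn.

While the remaining polytope contains a point of finite rank, choose a point $z$ in it of least rank $i$. Put $d=d_i$ and $u=d-z$. Cut off the part in the half-space
$$\{y:|u|^2-2u\cdot(y-z)\le1+\delta\}.$$
We have $|d-y|^2=|u|^2-2u\cdot(y-z)+|y-z|^2$. Points in the new piece therefore satisfy $|d-y|^2\le1+2\delta$, as required. Points left in the cube satisfy
$$|d-y|^2>1+\delta.\tag{13}$$
In particular, the process terminates. It leaves at most one more polytope per cube.

To count the pieces, associate with each one the *witness set*
$$z+u/2+\{m:|m|\le\sqrt\delta/32,\ |u\cdot m|\le\delta/32\}.$$
Since $|u|\le1$, its volume is at least $c\delta^{(n+1)/2}$. All witness sets lie in a ball of radius $\rho+2$. It suffices to show that they have bounded overlap.

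Suppose that two of them meet, so that $z+u/2+m=z'+u'/2+m'$. Put $v=(u-u')/2$, $s=(u+u')/2$ and $e=m-m'$. Then
$$z'-z=v+e,\qquad d-d'=v-e,\qquad d-z'=s-e,\qquad d'-z=s+e.$$
Here $|e|\le\sqrt\delta/16$ and $|s|^2\le1-|v|^2$. Since $s=u-v=u'+v$, we also have $|s\cdot e|\le(\delta+|v|\sqrt\delta)/16$. Therefore
$$|s\pm e|^2\le1-|v|^2+\frac{\delta+|v|\sqrt\delta}8+\frac\delta{256}\le1-\frac34|v|^2+\frac{3\delta}{16}.\tag{14}$$
By (13) and (14), the two pieces come from different cubes.

If $|v|\ge\sqrt\delta/2$, then (14) gives $|d-z'|\le1$ and $|d'-z|\le1$. The points $z$ and $z'$ then have equal rank, so $d=d'$ and $v=e$. This contradicts $|e|\le\sqrt\delta/16$.

Hence $|z-z'|<\sqrt\delta$. The witness sets through any given point thus come from a bounded number of cubes, with at most one from each. ∎

To prove Theorem 3(b), center the ellipsoid at the origin. As above, reduce to setting (A) with a margin $\delta\asymp\varepsilon$. Run Steps 1 and 2 with margin $\delta/3$.

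Next, simulate the controller $\hat\vartheta$ on fresh noise to estimate all its values $Q_k(d_{k,j})$ within $\varepsilon/(16K)$. By Hoeffding's inequality, $C\varepsilon^{-2}\log(M_0/\alpha)$ shared samples suffice with probability at least $1-\alpha/4$. Sort each list by decreasing estimate.

Apply Lemma 5 to each list with margin $\delta/3$, in coordinates where $W_{\delta/3}$ is the unit ball. Pull the pieces back under $x\mapsto Ax+q_k$ and intersect them with the convex pieces of $\mathcal X_S$. Split $\mathcal X_G$ into convex pieces as well.

This gives $O(\delta^{-(n+1)/2})=O(M)$ regions per step. Wherever $\hat\vartheta$ has a target, the new region has an enabled target whose value $Q_k$ is smaller by at most $\varepsilon/(8K)$. The transfer observation and Step 3 complete the proof. ∎

## D Proof of Proposition 2

Let $A=I$, $x_0=0$, $\mathcal X_S=[0,1]^n$ and $\mathcal X_G=\mathcal X_S+10e_1$. Put $G=[-3,3]^n$ and $b=6^{-n}/2$. For $i=1,\dots,n$, define the density
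$$f_i(w)=b\,\mathbf 1_G(w)+b\Big(1-\frac{y^{(i)}}3\Big)\mathbf 1_G(y),\qquad y=w-10e_1.$$
These densities are piecewise affine on boxes, so the noise is regular.

Consider a partition of $\mathcal X_S$ into $r$ regions. Let $s_i(x)$ be $x^{(i)}$ minus the infimum of that coordinate over the region of $x$. The set on which all $s_i$ are at most $s$ has volume at most $rs^n$. Taking $s=(2r)^{-1/n}$ gives
$$\sum_{i=1}^n\int_{\mathcal X_S}s_i(x)\,dx\ge\tfrac12(2r)^{-1/n}.\tag{15}$$

**Part (a).** Let $q_k=0$. Every reachable target $d$ lies in $[-1,2]^n$. Under $f_i$, the successor has density $b$ on $\mathcal X_S$, whatever $d$ is. It enters the goal with probability $b(5/6+d^{(i)}/3)$.

The optimal controller therefore takes $d^{(i)}=x^{(i)}+h(e_i)$. A target enabled in the region of $x$ falls short of this by at least $s_i(x)$, and having no target is worse still. So the abstraction loses at least $\frac{b^2}3\int s_i$. By (15), this is at least $cr^{-1/n}$ for some $i$.

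**Part (b).** Use the density $\frac1n\sum_if_i(w-100i\,e_1)$ and the drift $q_k=-100\max\{k,1\}e_1$. At time $k\ge1$, only the $k$th component can lead to $\mathcal X_S\cup\mathcal X_G$.

Surviving runs have density $(b/n)^k$ on $\mathcal X_S$ at time $k\ge1$ under every controller, and at most this density in the abstraction. As in (a), the total loss is at least
$$\frac13\sum_{k=1}^n(b/n)^{k+1}\int_{\mathcal X_S}s_k(x)\,dx\ \ge\ cr^{-1/n}.$$
In both cases, a loss of at most $\varepsilon$ requires $r\ge c\varepsilon^{-n}$. ∎
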